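# Aircraft Balance and the Worst-Case Strength of Composite Variable Formulations

Claude

*Autonomous unpublished manuscript*

We study how far the linear programming bound of the composite variable formulation can lie below the optimal cost of an express shipment network. Our model has aircraft balance, $q$ fleet types with one capacity each, and arbitrary demands and route costs. It has no ramp transfers and no limits on plane counts or landings. For single-leg routes, the worst-case ratio of the optimum to the bound is exactly $q$. For every fixed $q\ge2$, approximating the optimum within $q-\varepsilon$ is NP-hard, so no polynomial-time bound is stronger in the worst case unless P = NP. For double-leg routes, the worst-case ratio lies between $q$ and $q+5$, and a randomized polynomial-time algorithm achieves $q+33$. Without balance, the ratio is at most $3/2$.

---

An overnight air network must repeat itself every night. At each location, as many aircraft of each type must arrive as depart. Armacost et al. (2002) identified two reasons why conventional models of such networks give weak bounds. The linear programming (LP) relaxation pays only for the filled part of an aircraft, and the balance constraints spread the resulting fractions through the network. Their remedy was the *composite variable*, a combination of aircraft routes that carries some demands in full. They proved that the resulting formulation is at least as strong as the conventional one, and it was adopted for planning at UPS (Armacost et al. 2004).

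That comparison leaves the main theoretical questions open. It does not say whether the composite bound is within any fixed factor of the optimum, how much harm balance can still do, or whether another tractable formulation could do better.

We address these questions for the model without ramp transfers. Our contributions are as follows.

- Determine the *exact strength* of the formulations for single-leg routes. With $q$ fleet types, the worst-case gap is unbounded for the conventional formulation, $q+1$ for the extreme route formulation, and $q$ for the composite variable formulation.

- Prove that the composite bound is *optimal in the worst case* for these networks. For each fixed $q\ge2$, a design within a factor $q$ of the optimum can be found in polynomial time, and achieving $q-\varepsilon$ is NP-hard.

- Show that *additional legs have only an additive effect*. With up to $\ell$ legs per route, the gap is at most $q+4\ell-3$, whatever the number of gateways and hubs.

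- Isolate the *role of balance*. For double-leg routes and $|H|\ge2$ hubs, the worst-case gap is $\Theta(\min\{q,\log|H|\})$ with balance and at most $3/2$ without it.

These gaps refer to the model without plane count and landing limits. If the LP solution respects such limits, the roundings in §2 exceed them by at most the same factor, plus an additive term.

Section 1 describes the model and earlier work. Section 2 develops the rounding methods and the lower bounds, and ends with the main theorem. Section 3 treats networks with few hubs or with mirrored routes.

## 1. Background

### 1.1. Overview of the Planning Problem

The network has disjoint sets $G$ of gateways and $H$ of hubs. There is a set $F$ of $q$ fleet types, and an aircraft of type $f$ has capacity $u_f>0$. A *commodity* $k\in\mathcal K$ is a volume $b_k>0$ that must move from a given gateway to a given hub (pickup), or from a given hub to a given gateway (delivery). It may be split among aircraft, but it may not change aircraft on the way.

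Let $R$ be the set of aircraft routes and $R^f$ the set of those flown by type $f$. There are three kinds.

- A *pickup route* visits at most $\ell$ gateways and ends at a hub. It can carry the pickup commodities from these gateways to this hub.
- A *delivery route* starts at a hub and is defined symmetrically.
- A *ferry route* joins two gateways and carries nothing.

We write $K(r)$ for the set of commodities that route $r$ can carry. This set may be empty, and $|K(r)|\le\ell$. Each flight of $r$ costs $d_r\ge0$. Range and timing restrictions enter only through the list $R$, which is arbitrary. All data, and all LP solutions considered below, are rational.

### 1.2. Three Formulations

Let $y_r\ge0$ be the number of flights of route $r$, and let $\varphi_{kr}\ge0$ be the volume of $k\in K(r)$ on that route. The conventional formulation, *ESSND-R*, minimizes $\mathbf d'\mathbf y$ subject to

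$$\sum_{r\in R^f\text{ ending at }i}y_r=\sum_{r\in R^f\text{ starting at }i}y_r,\qquad i\in G\cup H,\ f\in F,\tag{1}$$

$$\sum_{r:\,k\in K(r)}\varphi_{kr}\ge b_k,\qquad k\in\mathcal K,\tag{2}$$

$$\sum_{k\in K(r)}\varphi_{kr}\le u_fy_r,\qquad r\in R^f,\ f\in F.\tag{3}$$

A vector satisfying (1) is *balanced*. A *design* is an integer vector $\mathbf y$ for which (1)–(3) can be satisfied, and $z_{IP}$ is the least cost of a design.

The relaxation of the extreme route formulation, *ER*, adds the constraints

$$\varphi_{kr}\le b_ky_r,\qquad r\in R,\ k\in K(r).\tag{4}$$

For $\ell\le2$, the extreme routes of Armacost et al. (2002) are the maximal vertices of the region that (3) and (4) define for one aircraft. This is therefore their relaxation in compact form.

A *composite* $c$ is a multiset of routes, with multiplicity vector $\boldsymbol\gamma_c$, together with a set $\mathcal K_c$ of commodities that these routes can simultaneously carry in full. We allow $\mathcal K_c=\emptyset$. The relaxation of the composite variable formulation, *CVF*, minimizes $\mathbf d'\mathbf y$ subject to (1) and

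$$\mathbf y=\sum_c v_c\boldsymbol\gamma_c,\qquad \sum_{c:\,k\in\mathcal K_c}v_c\ge1\quad(k\in\mathcal K),\qquad \mathbf v\ge0.\tag{5}$$

Every solution of this relaxation gives a solution of the *ER* relaxation with the same $\mathbf y$: add up the flows of the composites with weights $v_c$. The *worst-case gap* of a formulation is the supremum of $z_{IP}/z_{LP}$ over feasible instances with $z_{IP}>0$, where $z_{LP}$ is the value of its relaxation.

We will use the notation

$$x_{kf}=\sum_{r\in R^f:\,k\in K(r)}y_r,\qquad \omega_{kf}=\min\{1,u_f/b_k\}.$$

Thus $x_{kf}$ counts the aircraft of type $f$ that could carry $k$, and $\omega_{kf}$ is the share of $k$ that fits on one of them. Constraints (2)–(4) imply

$$\sum_{f\in F}\omega_{kf}x_{kf}\ge1,\qquad k\in\mathcal K.\tag{6}$$

### 1.3. Literature Review

Barnhart and Schneur (1996) and Kim et al. (1999) develop optimization methods for express networks, and Pedersen et al. (2009) study balance constraints in general service network design. Schrijver (1993) strengthens a circulation model for two types of railway stock with the integer hull of each capacity constraint, which is the single-leg case of *CVF*. Bertossi et al. (1987) and Gu et al. (1994) prove NP-hardness for related vehicle scheduling and fleet assignment problems. For the approximability of capacitated and fixed-charge design without balance, see Chakrabarty et al. (2015) and Chen et al. (2025). We know of no earlier worst-case guarantee for *CVF* on general networks.

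The closest earlier results concern covering problems. Scaling an LP solution by the number of ways to cover an element goes back to Hochbaum (1982). Di Stefano et al. (2008) combine such scaling with flow integrality to partition permutations into monotone and $k$-modal subsequences. Propositions 1 and 2 extend that method to capacities and multiple-leg routes.

Vertex cover in $q$-partite $q$-uniform hypergraphs is a special case of our problem. Its worst-case gap is $q/2$ (Lovász 1975, Aharoni et al. 1996), and Guruswami et al. (2015) prove hardness of approximation close to $q/2$. Our lower bounds reach $q$. The hardness proof starts from a coloring theorem of Guruswami and Lee (2018).

For multiple-leg routes we use the sorted grouping of Shmoys and Tardos (1993) and the transversal theorem of Haxell (1995, 2001), whose method Asadpour et al. (2012) brought to allocation problems. Our algorithm uses partial resampling (Harris and Srinivasan 2019), analyzed by the witness trees of Moser and Tardos (2010). It settles overlaps by a priority rule, as Bamas et al. (2021) do. Section 3 adapts rounding with alteration (Chekuri and Quanrud 2019) and exponential clocks (Buchbinder et al. 2013).

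## 2. Rounding and Worst-Case Gaps

Rounding the routes one at a time destroys balance. We instead scale the whole LP solution, set aside part of it for each commodity, and round each fleet type as a circulation.

### 2.1. Reservations

**Definition 1.** An *$\alpha$-rounding* of a balanced vector $\mathbf y$ is a design of cost at most $\alpha\,\mathbf d'\mathbf y$ in which, for every $f$ and $h$, at most $\lceil\alpha t_{fh}\rceil$ aircraft of type $f$ land at hub $h$. Here $t_{fh}$ is the sum of $y_r$ over the routes of type $f$ ending at $h$.

Suppose that $\mathbf y$ respects a landing limit $a_h$ at each hub and a limit $n_f$ on the number of pickup flights of each type. An $\alpha$-rounding then has fewer than $\alpha a_h+q$ landings at $h$ and fewer than $\alpha n_f+|H|$ pickup flights of type $f$.

**Definition 2.** A *reservation in $\alpha\mathbf y$* consists of numbers $m_{kr}\ge0$, for $k\in K(r)$, such that

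$$\sum_{k\in K(r)}m_{kr}\le\alpha y_r\quad(r\in R),\qquad \sum_{f\in F}u_f\nu_{kf}\ge b_k\quad(k\in\mathcal K),$$

where $\nu_{kf}=\big\lfloor\sum_{r\in R^f}m_{kr}\big\rfloor$.

**Proposition 1.** *Given a balanced $\mathbf y$ and a reservation in $\alpha\mathbf y$, an $\alpha$-rounding of $\mathbf y$ can be computed in polynomial time.*

**Proof.** Fix a type $f$. Build a network with a node for each gateway, a node for each commodity, and two nodes $h^-,h^+$ for each hub. Give the arc $(h^-,h^+)$ the upper bound $\lceil\alpha t_{fh}\rceil$. For a pickup commodity $k$ of hub $h$, add the arc $(k,h^-)$ with lower bound $\nu_{kf}$. For a delivery commodity, add $(h^+,k)$ with the same lower bound. These arcs have cost zero.

Represent a pickup route $r\in R^f$ from $g$ to $h$ by an arc $(g,k)$ for each $k\in K(r)$ and one further arc $(g,h^-)$. All of these cost $d_r$. Represent delivery routes symmetrically, and ferry routes by single arcs.

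Send $m_{kr}$ along the arc of $r$ that meets $k$, and send the rest of $\alpha y_r$ along its remaining arc. Because $\mathbf y$ is balanced, this extends to a feasible circulation. All bounds are integers, so we can compute an integer circulation of no greater cost.

Fly each route as often as this circulation uses its arcs. The flights are balanced and respect the bounds at the hubs. Give commodity $k$ the whole capacity of every aircraft that passes through node $k$. There are at least $\nu_{kf}$ such aircraft, and none is given to two commodities. Repeating this for every type yields the design. □

### 2.2. The Strength of Composites

Let $P_k$ be the convex hull of the vectors $\boldsymbol\nu\in\mathbb Z_+^F$ with $\sum_fu_f\nu_f\ge b_k$. This set is closed under increasing coordinates. If a composite covers $k$, then its aircraft that can carry $k$, counted by type, form such a vector. Hence (5) implies $\mathbf x_k=(x_{kf})_{f\in F}\in P_k$.

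**Example 1.** Take capacities 5,000 and 8,000 and a demand of 6,000, as in the two-node example of Armacost et al. (2002). The vector $\mathbf x=(0.9,0.25)$ satisfies (6). Doubling it and rounding down gives $(1,0)$, which does not cover the demand. However, $P_k$ requires $x_1/2+x_2\ge1$. Every point of $P_k$ therefore has $x_1\ge1$ or $x_2\ge1/2$, and for these points doubling is enough.

**Proposition 2.** *Let $\mathbf y$ be balanced.*

*(a) If $\mathbf x_k\in P_k$ for all $k$, and in particular if $\mathbf y$ is feasible for the relaxation of CVF, then $\mathbf y$ has an $\ell q$-rounding.*

*(b) If $\ell=1$ and (6) holds, then $\mathbf y$ has a $(q+1)$-rounding.*

*Both roundings can be computed in polynomial time.*

**Proof.** (a) Write $\mathbf x_k$ as a convex combination of integer covering vectors $\boldsymbol\nu^i$, all of which are nonzero. The linear program

$$\max\Big\{\sum_i\lambda_i:\ \sum_i\lambda_i\boldsymbol\nu^i\le\mathbf x_k,\ \boldsymbol\lambda\ge0\Big\}$$

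is bounded, has value at least 1, and has $q$ rows. A basic optimal solution has at most $q$ positive variables, so one of them is at least $1/q$. The corresponding vector satisfies $\boldsymbol\nu^i\le q\mathbf x_k$, and hence $\boldsymbol\nu^i\le\lfloor q\mathbf x_k\rfloor$. Thus $m_{kr}=qy_r$ is a reservation in $\ell q\,\mathbf y$.

(b) Put $m_{kr}=(q+1)y_r$. By (6),

$$\sum_f\frac{u_f}{b_k}\,\nu_{kf}\ge\sum_f\omega_{kf}\big((q+1)x_{kf}-1\big)\ge1.$$

In both cases Proposition 1 completes the proof. □

### 2.3. Multiple-Leg Routes

Proposition 2 pays a factor $\ell$ because it reserves part of every route for every commodity on it. Much of that reservation goes unused. We now let the commodities choose among fleet types so that they seldom compete for the same route.

Throughout this subsection $\ell\ge2$, and $\mathbf y$ is balanced and satisfies (6). Fix an integer $e\ge\ell-1$ and set

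$$\alpha=q+2e+1.$$

#### 2.3.1. Requests

Write $\alpha y_r=(e+1)M_r+\rho_r$, where $M_r$ is an integer and $0\le\rho_r<e+1$. Reserve $M_r$ for each commodity in $K(r)$. This fits within $(e+1)M_r$ because $\ell\le e+1$.

Represent the remainder of route $r$ by an interval $I_r$ of length $\rho_r$, with the intervals pairwise disjoint. Let $\Omega_{kf}$ be the union of the $I_r$ with $r\in R^f$ and $k\in K(r)$. All sets below are finite unions of intervals with rational endpoints, and $|\cdot|$ denotes their total length.

**Definition 3.** A *request* $j$ of commodity $k$ consists of a set $F_j$ of types and sets $D_{jf}\subseteq\Omega_{kf}$, for $f\in F_j$, with

$$|D_{jf}|>1,\qquad\sum_{f\in F_j}\big(|D_{jf}|-1\big)=e.$$

A *grant* for $j$ is a subset of length 1 of a single $D_{jf}$.

A grant will become one aircraft. The number $e$ measures how much freedom we have in choosing it.

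**Proposition 3.** *In polynomial time we can construct requests with the following properties.*

*(a) Every point lies in the sets of at most $\ell$ requests.*

*(b) Any pairwise disjoint grants, one for each request, yield a reservation in $\alpha\mathbf y$.*

**Proof.** Fix $k$. The share of $k$ already reserved is

$$B_k=\sum_f\omega_{kf}\sum_{r\in R^f:\,k\in K(r)}M_r.$$

Ignore the types with $|\Omega_{kf}|\le1$. For each other type, set aside a subset $Z_f\subset\Omega_{kf}$ of length 1. Lay the sets $\Omega_{kf}\setminus Z_f$ end to end along a segment $(0,\Lambda]$, in order of nonincreasing $\omega_{kf}$, each occupying an interval closed on the right.

Let $\omega(t)$ be the value $\omega_{kf}$ of the type at position $t$, and let $\omega(t)=0$ for $t>\Lambda$. By (6),

$$\int_0^\infty\omega(t)\,dt\ \ge\ \sum_f\omega_{kf}\big(|\Omega_{kf}|-1\big)\ \ge\ \alpha-(e+1)B_k-q.\tag{7}$$

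For $j\ge1$, put $t_j=j(e+1)-1$ and $W_j=(t_j-e,t_j]$. These windows have length $e$ and are separated by gaps of length 1. Create a request for each window with $t_j\le\Lambda$, and let $F_j$ be the set of types that meet $W_j$.

For $f\in F_j$, the set $D_{jf}$ consists of the type-$f$ part of $W_j$ and one more unit of type $f$. If $W_j$ is the first window that meets $f$, this unit is $Z_f$. Otherwise type $f$ fills the gap immediately before $W_j$, and the unit is that gap.

No unit is used twice, so the sets of different requests of $k$ are disjoint. A route carries at most $\ell$ commodities, which proves (a).

Since $\omega$ is nonincreasing and at most 1, and since $t_1=e$,

$$\int_0^\infty\omega(t)\,dt\le e+(e+1)\sum_{j\ge1}\omega(t_j).$$

Together with (7), this gives $B_k+\sum_j\omega(t_j)\ge1$.

Given disjoint grants, let $m_{kr}$ be $M_r$ plus the length of the part of $I_r$ granted to $k$. Then $\sum_km_{kr}\le\alpha y_r$. The grant for request $j$ adds exactly 1 to $\nu_{kf}$ for a type with $\omega_{kf}\ge\omega(t_j)$. Hence $\sum_f\omega_{kf}\nu_{kf}\ge1$, which proves (b). □

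#### 2.3.2. Disjoint Grants

We use the following form of Haxell's theorem (Haxell 1995, 2001; see also Graf and Haxell 2020).

*Let the vertices of a finite graph be partitioned into classes, with no edge inside a class. Suppose that no independent set meets every class. Then there are a nonempty set $J$ of classes and a set $X$ of at most $2(|J|-1)$ vertices from these classes such that every vertex in these classes has a neighbor in $X$.*

**Proposition 4.** *If $e=2(\ell-1)$, then pairwise disjoint grants exist.*

**Proof.** Cut the intervals into cells of a common length $1/M$, for an integer $M$, so that every $D_{jf}$ is a union of cells. Form a graph with one class for each request. The vertices of the class are the grants for that request that are unions of cells. Join grants of different requests when they share a cell.

Suppose that disjoint grants do not exist, and take $J$ and $X$ from Haxell's theorem. For $j\in J$, let $U_j$ be the union of the grants in $X$ that belong to requests other than $j$. Every grant in the class of $j$ meets $U_j$, so $|D_{jf}\setminus U_j|<1$ for all $f\in F_j$. Therefore

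$$\sum_{f\in F_j}|D_{jf}\cap U_j|>e.$$

Sum this over $j\in J$. A grant in $X$ has length 1, and by Proposition 3(a) each of its points lies in the sets of at most $\ell-1$ other requests. We obtain

$$e|J|<(\ell-1)|X|\le2(\ell-1)(|J|-1),$$

a contradiction. □

This argument gives no polynomial time bound. A larger value of $e$ does.

**Proposition 5.** *If $e=16(\ell-1)$, then pairwise disjoint grants can be found in expected polynomial time.*

**Proof.** Cut each $D_{jf}$ into *chunks* of length 2 and a shorter remainder. Keep the remainder as a chunk only if it is longer than 1. A chunk $p$ has *slack* $s_p=|p|-1\in(0,1]$. The chunks of $D_{jf}$ have total slack at least $(|D_{jf}|-1)/2$, so the chunks of request $j$ have total slack $S_j\ge8(\ell-1)$. Give chunk $p$ of request $j$ the probability $\mu_p=s_p/S_j$.

Order all chunks by nondecreasing slack, breaking ties arbitrarily. Set $A_{pp'}=|p\cap p'|/s_p$ if $p'$ precedes $p$, and $A_{pp'}=0$ otherwise. For distinct chunks,

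$$A_{pp'}+A_{p'p}=\frac{|p\cap p'|}{\max\{s_p,s_{p'}\}}.$$

By Proposition 3(a), every chunk $p$ therefore satisfies

$$\sum_{p'}(A_{pp'}+A_{p'p})\mu_{p'}\le\sum_{p'\ne p}\frac{|p\cap p'|}{8(\ell-1)}\le\frac14.\tag{8}$$

Suppose that each request holds one chunk. The *load* of a held chunk $p$ is the sum of $A_{pp'}$ over the held chunks $p'$. If every load is at most 1, remove from each held chunk the points of all earlier held chunks. Chunk $p$ loses length at most $s_p$, so the remaining sets are disjoint and contain grants.

To reach such a state, let each request draw a chunk according to $\mu$. While some load exceeds 1, perform the following step.

1. Take the first held chunk $p$ whose load exceeds 1.
2. Choose a held chunk $p'$ with probability proportional to $A_{pp'}$. This probability is at most $A_{pp'}$.
3. Let the requests of $p$ and $p'$ discard their chunks and draw again. Label the step $(p,p')$.

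It remains to bound the expected number of steps. Imagine that each request reads its draws from an infinite list of independent samples. For a given step, build a rooted tree as follows. Start with a root carrying the label of that step, and scan the earlier steps backward. Whenever a scanned step shares a request with some node, attach it as a child of a deepest such node.

Nodes of equal depth involve disjoint requests. Moreover, if a node involves request $j$, then the deeper nodes involving $j$ are exactly the earlier steps involving $j$. It follows that different steps give different labeled trees. It also follows that a labeled tree determines which two list entries are discarded at each node, and that all these entries are distinct.

We claim that a given tree arises with probability at most its *weight*, the product of $\mu_p\mu_{p'}A_{pp'}$ over its nodes. The specified list entries have the required values with probability $\prod\mu_p\mu_{p'}$. Now condition on the lists. An entry is taken in line 1 at most once, since it is then discarded. At that moment, whatever the past, the required partner is chosen with probability at most $A_{pp'}$. Different nodes concern different moments, so these conditional bounds multiply. This proves the claim.

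Let $T_i$ be the maximum, over requests $j$, of the total weight of possible trees with at most $i$ levels whose root involves $j$. Set $T_0=0$. By (8), the labels involving $j$ have total weight at most $1/4$. Each child of a node shares one of its two requests, and different children share different ones. Hence

$$T_i\le\tfrac14(1+T_{i-1})^2,$$

and $T_i\le1$ for all $i$ by induction. The expected number of steps is therefore at most the number of requests. □

#### 2.3.3. Bounds and Strength

Substituting the two values of $e$ into $\alpha=q+2e+1$ and applying Propositions 1 and 3 gives the following result. The case $\ell=1$ is Proposition 2(b).

**Proposition 6.** *Every feasible solution of the relaxation of ER or CVF has a $(q+4\ell-3)$-rounding. A $(q+32\ell-31)$-rounding can be found in expected polynomial time.*

### 2.4. Layered Networks

Our lower bounds use one construction. Each fleet type has a sequence of *layers*, and each layer is a nonempty set of *tracks*. Each commodity *lies on* at most one track of each type.

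Create a home hub $h_0$. For each commodity $k$, create a gateway $g_k$ and a hub $h_k$, and let $k$ be a pickup demand from $g_k$ to $h_k$. For each type, place a new junction hub between consecutive layers. The first layer starts at $h_0$ and the last layer ends there.

A track $\tau$ with commodities $k_1,\dots,k_s$ becomes the following chain of single-leg routes of its type, where $g_\tau$ is a new gateway:

$$\text{start of layer}\to g_{k_1}\to h_{k_1}\to\cdots\to g_{k_s}\to h_{k_s}\to g_\tau\to\text{end of layer}.$$

Routes ending at $h_0$ cost 1, and all other routes cost 0. Every aircraft has capacity 1.

The tracks of one type have no interior nodes in common. A balanced vector therefore amounts to a number $p_f$ for each type, together with a division of $p_f$ among the tracks of each of its layers. The divisions in different layers are independent of one another. The cost is $\sum_fp_f$, and the capacity available to a commodity is the total flow on the tracks on which it lies.

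**Example 2.** Give each of two types three layers, with one, two, and three tracks. Create a commodity for each pair of tracks, one of each type, whose layer sizes satisfy $1/n_1+1/n_2\ge1$. Let all demands be 1. One aircraft of each type, spread evenly over each layer, covers every commodity fractionally at cost 2.

No design has cost 2. If $(p_1,p_2)=(1,1)$, both layers of size two have an empty track. If $(p_1,p_2)=(2,0)$, the first type has an empty track in its layer of size three, and the second type has one in its layer of size one. In both cases the two empty tracks define an unserved commodity. The case $(0,2)$ is symmetric.

**Proposition 7.** *With $q$ fleet types and single-leg routes, the worst-case gap is at least $q$ for CVF and at least $q+1$ for ER.*

**Proof.** Fix an integer $L\ge2$ and a demand $b\in[1,2]$, and let $N=q(q+1)L$. Give each type layers of sizes $1,\dots,N$. Create a commodity of demand $b$ for each $q$-tuple of tracks, one of each type, whose layer sizes $n_f$ satisfy

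$$\sum_fL/n_f\ge b.\tag{9}$$

Set $p_f=L$ and spread it evenly over each layer. By (9), this is feasible for the relaxation of *ER*, at cost $qL$. When $b=1$, each route $g_k\to h_k$ covers $k$ by itself, so the solution is also feasible for the relaxation of *CVF*.

Now consider a design. We may assume that all $p_f<N$, since otherwise its cost exceeds both bounds below.

Let $b=1$. The type-$f$ layer of size $p_f+1$ has an empty track. These $q$ empty tracks cannot define a commodity, so $\sum_fL/(p_f+1)<1$. The inequality between arithmetic and harmonic means gives $\sum_f(p_f+1)>q^2L$. The gap of *CVF* is thus at least $q-1/L$.

Let $b>1$, and number the types so that $p_1$ is smallest. The type-1 layer of size $n_1=\lfloor p_1/2\rfloor+1$ has a track with at most one aircraft. For every other type, take an empty track in the layer of size $n_f=p_f+1$. These tracks carry at most one aircraft in all, so they violate (9). Hence

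$$b>\frac{L}{p_1+2}+\sum_f\frac{L}{p_f+2}\ \ge\ \frac{q+1}{q}\sum_f\frac{L}{p_f+2}\ \ge\ \frac{q(q+1)L}{\sum_f(p_f+2)}.$$

The gap of *ER* is thus at least $(q+1)/b-2/L$. Let $L\to\infty$ and $b\downarrow1$. □

In these networks the cost equals the number of landings at $h_0$. For $b=1$, the relaxation of *CVF* is feasible with a landing limit of $qL$ at $h_0$, while every design exceeds that limit by a factor of at least $q-1/L$. The factor on landings in Definition 1 is therefore necessary.

### 2.5. Hardness of Approximation

Proposition 7 leaves open whether valid inequalities or another formulation could reduce the gap. To rule this out we use the following theorem of Guruswami and Lee (2018).

*For all fixed integers $m,Q,q\ge2$, given a $Qm$-uniform hypergraph, it is NP-hard to distinguish between two cases.*

- *Yes: the vertices can be colored with $m$ colors so that every hyperedge has at least $Q-1$ vertices of each color.*
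- *No: every coloring with $q$ colors has a monochromatic hyperedge.*

**Proposition 8.** *Fix $q\ge2$ and $\varepsilon>0$. Given a network with $q$ fleet types and a number $Z$, it is NP-hard to distinguish $z_{IP}\le Z$ from $z_{IP}>(q-\varepsilon)Z$. This holds with single-leg routes, unit capacities, unit demands, and costs in $\{0,1\}$.*

**Proof.** Choose $m>q^2$ and then $Q$ so large that

$$q\cdot\frac{m}{m+q}\cdot\frac{Q}{Q+m}>q-\varepsilon.\tag{10}$$

Put $M=m!$ and $Z=q(Q+m)M$. Let $\mathcal A$ be the set of vectors $\mathbf a=(a_f)_{f\in F}$ of positive integers with sum $m$.

Given the hypergraph, build a layered network. Type $f$ has one layer for each pair $(\mathbf a,S)$, where $\mathbf a\in\mathcal A$ and $S$ is a hyperedge. For each vertex $w\in S$, this layer has $M/a_f$ tracks *marked* $(\mathbf a,w)$. Its size is thus $QmM/a_f$. Create a unit commodity for each $q$-tuple of tracks, one of each type, that all have the same mark. Since $q$, $m$, and $Q$ are constants, the network has polynomial size.

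Consider the *Yes* case. For each $\mathbf a$, distribute the $m$ colors among the types so that type $f$ receives $a_f$ of them. Put one aircraft on every type-$f$ track marked $(\mathbf a,w)$ for which $f$ received the color of $w$. This serves every commodity.

In any hyperedge, the number of vertices whose color went to $f$ is at most

$$Qm-(m-a_f)(Q-1)\le a_f(Q+m).$$

Each layer therefore uses at most $(Q+m)M$ aircraft. Adding aircraft on arbitrary tracks until every layer has exactly this number gives a design of cost $Z$.

Consider the *No* case, and take any design. Write $\kappa_f=p_f/(QM)$. We claim that

$$\text{for every }\mathbf a\in\mathcal A\text{ there is a type }f\text{ with }a_f\kappa_f\ge m.\tag{11}$$

Suppose that this fails for some $\mathbf a$. Then every layer $(\mathbf a,S)$ of every type has an empty track. For each vertex $w$, some type has aircraft on all of its tracks marked $(\mathbf a,w)$, since otherwise $q$ empty tracks would define an unserved commodity. Color $w$ with such a type. A hyperedge $S$ cannot be colored entirely with $f$, because the type-$f$ layer $(\mathbf a,S)$ has an empty track. This $q$-coloring contradicts the *No* case and proves (11).

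We next show that $\sum_f\kappa_f\ge q^2m/(m+q)$. We may assume that every $\kappa_f<q^2$. Let $\bar a_f$ be the largest integer at most $m$ with $\bar a_f\kappa_f<m$. Since $m>q^2$, we have $\bar a_f\ge1$.

If $\sum_f\bar a_f\ge m$, lowering some entries gives a vector in $\mathcal A$ that violates (11). Hence $\sum_f\bar a_f<m$. In particular each $\bar a_f<m$, so $(\bar a_f+1)\kappa_f\ge m$. It follows that

$$\sum_f\kappa_f\ \ge\ \sum_f\frac{m}{\bar a_f+1}\ \ge\ \frac{q^2m}{m+q}.$$

The design costs $QM\sum_f\kappa_f$, which exceeds $(q-\varepsilon)Z$ by (10). □

We can now state the main result.

**Theorem 1.** *Consider problem (1)–(3) with $q$ fleet types and at most $\ell$ legs per route.*

*(a) For $\ell=1$, the worst-case gap is unbounded for ESSND-R, exactly $q+1$ for ER, and exactly $q$ for CVF.*

*(b) For every $\ell$, the worst-case gap of CVF lies between $q$ and $\min\{\ell q,\ q+4\ell-3\}$.*

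*(c) A design of cost at most $(q+32\ell-31)z_{IP}$ can be found in expected polynomial time. For fixed $q$, a design of cost at most $\ell q\,z_{IP}$ can be found in deterministic polynomial time.*

*(d) Fix $q\ge2$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always produces a design, or a lower bound, within a factor $q-\varepsilon$ of $z_{IP}$, even for $\ell=1$.*

**Proof.** For *ESSND-R*, a single round trip with demand $b\le u$ has gap $u/b$. The rest of (a) and (b) follows from Propositions 2, 6, and 7.

For the first part of (c), solve the linear program (1)–(4) and apply Proposition 6. For the second part, minimize $\mathbf d'\mathbf y$ over balanced vectors with $\mathbf x_k\in P_k$ for all $k$. This is a relaxation of the problem. For fixed $q$ we can optimize over $P_k$ in polynomial time (Lenstra 1983). We can therefore separate over $P_k$ and solve the relaxation (Grötschel et al. 1988). Now apply Proposition 2(a).

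Finally, either kind of algorithm in (d) would distinguish the two cases of Proposition 8. □

The single-leg results extend beyond express networks. Consider a directed graph with a demand on each arc, and $q$ vehicle types, each with a capacity, a set of permitted arcs, and nonnegative arc costs. We seek one integer circulation per type so that the total capacity on each arc meets its demand. Treating the nodes as hubs and subdividing each arc with a gateway turns this into the case $\ell=1$. Conversely, our layered networks are instances of it. For fixed $q\ge2$, the best polynomial-time approximation ratio for this general fleet circulation problem is therefore exactly $q$, unless P = NP.

## 3. The Case of Few Hubs or Mirrored Routes

The layered networks have many hubs, and their routes can be flown in only one direction. We show that large gaps require both features.

**Proposition 9.** *Every feasible solution $\mathbf y$ of the relaxation of ER or CVF satisfies*

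$$z_{IP}\le2\big(2+\ln(2\ell|H|)\big)\,\mathbf d'\mathbf y.$$

*For $\ell\le2$, $q$ fleet types, and $|H|\ge2$ hubs, the worst-case gap of CVF is $\Theta(\min\{q,\log|H|\})$.*

**Proof.** Decompose $\mathbf y$ into simple cycles $C$, each of a single type, with weights $\lambda_C$ and costs $d_C$. A simple cycle passes through each hub at most once. It can therefore carry at most $\Delta=2\ell|H|$ commodities, each on only one of its routes.

If route $r$ of $C$ can carry $k$, put $w_{Ck}=\varphi_{kr}/(b_ky_r)$. If no route of $C$ can carry $k$, put $w_{Ck}=0$. By (3), one copy of $C$ can carry all these shares at once. By (4) and (2), we have $w_{Ck}\le1$ and $\sum_C\lambda_Cw_{Ck}\ge1$.

Let $t=2+\ln\Delta$. Independently for each $C$, fly a Poisson number of copies with mean $t\lambda_C$. Let $X_k$ be the total share provided for $k$. Since $1-t^{-w}\ge w(1-1/t)$ for $w\in[0,1]$,

$$\Pr[X_k<1]\le\mathbb E\big[t^{1-X_k}\big]\le te^{1-t}.$$

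If $X_k<1$, take a cycle that minimizes $d_C/w_{Ck}$ among those with $w_{Ck}>0$, and add $\lceil1/w_{Ck}\rceil$ copies of it. This costs at most $2\sum_{C:\,w_{Ck}>0}\lambda_Cd_C$. The result is a design whose expected cost is at most

$$\big(t+2\Delta te^{1-t}\big)\mathbf d'\mathbf y\le2t\,\mathbf d'\mathbf y.$$

Together with Proposition 2, this gives the upper bound on the gap.

For the lower bound, let $s=\min\{q,\lfloor\log_2|H|\rfloor\}$. Give each of $s$ types one layer with one track. For each set of $\lceil s/2\rceil$ of these types, create a unit commodity that lies on their tracks. This uses at most $2^s$ hubs. Setting each $p_f=1/\lceil s/2\rceil$ shows that $z_{LP}\le2$. A design leaves fewer than $\lceil s/2\rceil$ of these types unused, so $z_{IP}\ge s/2$. □

**Proposition 10.** *If the balance constraints (1) are omitted, the worst-case gap of CVF is at most $1+\frac12+\dots+\frac1\ell$. If they are kept and every route has a reverse route of the same type and cost, the gap is at most twice this number.*

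**Proof.** Take a solution of (5), and fix a feasible flow within each composite. Give each composite $c$ with $v_c>0$ an independent exponential clock $T_c$ of rate $v_c$. Assign commodity $k$ to the composite with the earliest clock among those covering it, and call that time $T_k$. Keep an aircraft of $c$ only if it carries a commodity assigned to $c$. The aircraft kept serve every commodity.

Fix an aircraft of $c$ that carries a nonempty set $S\subseteq\mathcal K_c$, and let $\tau=\max_{k\in S}T_k$. Let $\tau'$ be the same maximum with the clock of $c$ removed; it may be infinite. Then $\tau=\min\{T_c,\tau'\}$, and the aircraft is kept with probability

$$\Pr[T_c<\tau']=\int_0^\infty v_c\Pr[T_c>t]\Pr[\tau'>t]\,dt=v_c\int_0^\infty\Pr[\tau>t]\,dt.$$

Each $T_k$ is exponential with rate at least 1. The events $\{T_k\le t\}$ are decreasing in the independent clocks, so Harris's correlation inequality gives $\Pr[\tau\le t]\ge(1-e^{-t})^\ell$. The last integral is therefore at most $1+\frac12+\dots+\frac1\ell$. Summing over all aircraft proves the first claim.

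For the second claim, add the reverse of every flight. This restores balance and doubles the cost. □

For double-leg routes these bounds are $3/2$ and $3$. Without balance the worst-case gap is at least $4/3$. To see this, take three gateways with small pickup demands and a route of cost 1 for each pair. Then $z_{LP}=3/2$ and $z_{IP}=2$.

## 4. Conclusions

Without balance, composite variables keep the LP bound within a factor $3/2$ of the optimum on double-leg networks. With balance, the worst-case factor grows linearly with the number of fleet types. On single-leg networks it equals that number, and no polynomial-time method improves on it unless P = NP. On double-leg networks, no such method can improve on the composite bound by more than an additive 5 in the worst-case ratio.

We have not determined the exact gap for double-leg routes. It lies between $q$ and $\min\{2q,q+5\}$ with balance, and between $4/3$ and $3/2$ without it. Our bounds are worst-case statements, and they do not account for the gaps below one percent that Armacost et al. (2002) report in several UPS tests. Ramp transfers and route-dependent capacities also remain open. Ramp transfers appear to need a different method, because Proposition 1 relies on all routes of a commodity meeting at one hub.
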